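\documentclass[12pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cQ{\mathcal{Q}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\rad}{rad}

\title{\textbf{Exact and stable identifiability in heterogeneous signed networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signed block $\beta$-model gives every node of a signed network separate parameters for edges inside and outside its community. Its identifiability has been established under sufficient conditions, for a given number of communities and with self-loops. In this paper, we determine exactly which parameters are identifiable, with the number of communities known or unknown, and with or without self-loops. For three or more communities of comparable sizes, we further show that identifiability is stable. The least squared change in the log-odds per misclassified node is determined by an explicit margin that involves only two communities at a time, up to constants free of the numbers of nodes and communities. As a consequence, we obtain the order of the minimax error exponent and of the exact recovery threshold for a single sparse network, with the node parameters and the number of communities unknown. None of these results requires structural balance.
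\end{abstract}

\section{Introduction}

Signed networks record antagonism as well as affinity. Their communities are traditionally explained by balance theory, under which friendly groups face each other across hostile edges. There are two such groups under strong balance \citep{harary} and possibly more under weak balance \citep{davis}. Statistical treatments include spectral and likelihood methods for signed stochastic block models \citep{cucuringu,wangso,chen} and a latent space model with population-level balance \citep{tang}. To accommodate node heterogeneity, \citet{source} extend the $\beta$-model \citep{cds} to the signed block $\beta$-model (SBBM). Their Theorem 1 gives sufficient conditions for identifiability when the number $K$ of communities is given and self-loops are observed. It leaves open which conditions are necessary, whether $K$ is determined, and whether nearby distributions must have nearby communities.

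More is known for unsigned networks. For degree-corrected block models, \citet{agterberg} characterize the identifiability of memberships, and \citet{park} show that three nodes per community are needed and suffice without self-loops. Minimax error rates are given by \citet{zhangzhou} and, with degree correction, by \citet{gao18}. These results do not cover SBBM, in which the contrast between internal and external edges varies from node to node. The closest unsigned model is the popularity adjusted block model \citep{sengupta}. \citet{dreveton} obtain its sharp error exponent for a given number of communities, in terms of a divergence between labelings with the node parameters held fixed. Identifiability asks a different question, since a wrong labeling may refit all node parameters.

In this paper, we first replace the identifiability theorem of \citet{source} by necessary and sufficient conditions (Theorems \ref{thm:unknown} and \ref{thm:known}). They cover every $K\ge2$ and all community sizes, for $K$ known or unknown, with or without self-loops. We then prove a two-sided quantitative version for $K\ge3$ and comparable sizes (Theorem \ref{thm:stable}): rearranging all communities and refitting all parameters gains only a constant factor over rearranging two communities and refitting nothing. Finally, we use this inequality to determine, up to constants, how much signal is needed to identify the communities from one network (Theorems \ref{thm:upper} and \ref{thm:lower}). All proofs are in the Appendix.

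\paragraph{Notations.} Let $[n]=\{1,\dots,n\}$ with $n\ge3$. We write $|\cdot|$ for the Euclidean norm of a vector, the cardinality of a set, and the number of blocks of a partition. Blocks are nonempty, and $S^c=[n]\setminus S$. For a symmetric array $f=(f_{ij})$ of vectors, $\|f\|^2=\sum_{i<j}|f_{ij}|^2$, and $\|f\|_\infty$ is the largest absolute value of a coordinate. Let $\one(\cdot)$ be the indicator function and $\log_+=\max\{\log,0\}$. For partitions $\pi,\pi'$ of $[n]$, let $h(\pi,\pi')$ be the least number of nodes whose deletion makes them coincide. This metric counts the misclassified nodes under the best matching of labels.

\section{Signed block $\beta$-model and balance structure}

A parameter of SBBM is a triple $\vartheta=(\pi,\beta,\gamma)$. Here $\pi=\{V_1,\dots,V_K\}$ partitions $[n]$ into communities, and $\beta_i=(\beta_i^+,\beta_i^-)$ and $\gamma_i=(\gamma_i^+,\gamma_i^-)$ belong to $\bbR^2$. Write $\sigma(i)=k$ if $i\in V_k$, and $i\sim j$ if $\sigma(i)=\sigma(j)$. With $\eta_i=\beta_i-\gamma_i$, the edges $a_{ij}\in\{1,-1,0\}$ are independent, and
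\begin{equation}\label{eq:model}
\bbP(a_{ij}=\pm1)=\frac{e^{\theta_{ij}^\pm}}{1+e^{\theta_{ij}^+}+e^{\theta_{ij}^-}},\qquad
\theta_{ij}=\gamma_i+\gamma_j+(\eta_i+\eta_j)\one(i\sim j).
\end{equation}
The \emph{looped} model of \citet{source} observes all $i\le j$, and the \emph{loop-free} model observes $i<j$. Two parameters are \emph{equivalent} if they give the same distribution, that is, the same observed entries of $\Theta=(\theta_{ij})$. When $K=2$, adding a vector to $\gamma_i$ on $V_1$ and subtracting it on $V_2$ gives an equivalent parameter. We call this a \emph{shift}.

\begin{definition}[Identifiability]
A parameter $\vartheta$ with $K\ge2$ is identifiable if every equivalent parameter equals $\vartheta$, up to a shift when $K=2$. It is $K$-identifiable if this holds for every equivalent parameter with $K$ communities.
\end{definition}

The competing parameter is otherwise unrestricted. In particular, it need not be \emph{balanced}, which means that $\beta_i^+>\beta_i^-$ and $\gamma_i^+<\gamma_i^-$ for all $i$. We work modulo shifts because the normalization $\eta_1=0$, used by \citet{source} for $K=2$, excludes balanced parameters: these have $\eta_i^+>\eta_i^-$ for all $i$.

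\begin{proposition}\label{prop:basic}
Let $K\ge2$.

(i) In the loop-free model, a parameter having a community with at most two nodes is not $K$-identifiable. In all other cases, two equivalent parameters with the same partition are equal, up to a shift when $K=2$.

(ii) Two equivalent balanced parameters have the same partition.
\end{proposition}

Part (ii) follows from the observation of \citet{source} that, under balance, the more likely sign of an edge reveals whether its endpoints share a community. Hence no further condition on $\eta$ is needed among balanced parameters, and the substantive question concerns the unrestricted model. In view of part (i), \emph{we assume from now on that $K\ge2$ and that, in the loop-free model, every community of $\vartheta$ has at least three nodes}. Neither assumption is imposed on a competitor.

\section{Model identifiability}

\subsection{Necessary and sufficient conditions}

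For a nonempty set $S$, let $\eta(S)=\{\eta_i:i\in S\}$, and call $S$ \emph{flat} if $|\eta(S)|=1$. Two disjoint nonempty sets $S,T$ are \emph{opposite} if $\eta_i+\eta_j=0$ for all $i\in S$ and $j\in T$; equivalently, they are flat with values $\alpha$ and $-\alpha$ for some $\alpha\in\bbR^2$. A community is \emph{splittable} if it is the union of two opposite sets. A node $i$ is \emph{loose} if $\{i\}$ is opposite to the rest of its community.

\begin{theorem}[Unknown $K$]\label{thm:unknown}
In both the looped and the loop-free model, the following hold.

(a) When $K\ge3$, $\vartheta$ is identifiable if and only if no community is splittable and no two communities are opposite.

(b) When $K=2$, $\vartheta$ is identifiable if and only if $|\eta(A)|\ge3$ for every community $A$ with $|A|\ge2$.
\end{theorem}

For $K\ge3$, Theorem 1 of \citet{source} excludes splits and pairs of communities across which $\eta_i^++\eta_j^+=0$ \emph{or} $\eta_i^-+\eta_j^-=0$. Theorem \ref{thm:unknown}(a) excludes only those across which both sums vanish. This weaker condition determines $K$ as well, does not use self-loops, and is necessary. It also shows that every balanced parameter with $K\ge3$ is identifiable against all competitors. When $K$ is given, a split must be compensated by a merger, and the exceptional set becomes smaller.

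\begin{theorem}[Known $K$]\label{thm:known}
When $K\ge3$, $\vartheta$ is $K$-identifiable if and only if none of the following holds.
\begin{enumerate}
\item[(i)] One community is splittable and two other communities are opposite.
\item[(ii)] A splittable community $A$ and another community $B$ satisfy $\eta(B)\subseteq\eta(A)$.
\item[(iii)] $K=3$, two communities are opposite, and the third, $A$, has $|\eta(A)|\le2\le|A|$.
\item[(iv)] $\eta$ vanishes outside a flat set of at least $K-1$ nodes contained in one community.
\item[(v)] The model is loop-free, one community has a loose node, and another community is flat or has a loose node.
\end{enumerate}
When $K=2$, put $\xi_i=\eta_i$ on $V_1$ and $\xi_i=-\eta_i$ on $V_2$. Then $\vartheta$ is $K$-identifiable if and only if neither of the following holds.
\begin{enumerate}
\item[(vi)] $\xi$ is constant on each block of some two-block partition other than $\pi$.
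\item[(vii)] The model is loop-free, and there is a set $F$ of one or two nodes such that $V_1\setminus F$ and $V_2\setminus F$ are flat, with values $\alpha_1$ and $\alpha_2$, and such that $\sum_{i\in F}(\eta_i+\alpha_{3-\sigma(i)})=0$ if $|F|=2$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:known} for the looped model is the exact answer in the setting of \citet{source}. Condition (vi) is the pattern they exclude for $K=2$, with both coordinates required to vanish. The proofs do not use the dimension of the node parameters. Taking logarithms, Theorems \ref{thm:unknown} and \ref{thm:known} therefore also apply to unsigned networks with positive edge probabilities $\lambda_i^{\rm in}\lambda_j^{\rm in}$ within and $\lambda_i^{\rm out}\lambda_j^{\rm out}$ across communities, the homogeneous case in \citet{dreveton}.

\subsection{Stable identifiability}

Let $m$ be the size of the smallest community. We call $\pi$ \emph{$b$-regular} if $K\ge3$, $m\ge3$, and every community has at most $bm$ nodes. For a set $U$ contained in the union of two communities, let $\pi_U$ be obtained by removing the nodes of $U$ from their communities and making $U$ a new community. Let $\cF(U)$ be the set of pairs that share a block in exactly one of $\pi$ and $\pi_U$.

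\begin{definition}[Margin]
The margin of $\vartheta$ is
\[
\Delta=\Delta(\vartheta)=\min_{U:\,\cF(U)\ne\emptyset}\ \frac1{|\cF(U)|}\sum_{\{i,j\}\in\cF(U)}|\eta_i+\eta_j|^2,
\]
where $U$ ranges over the subsets of unions of two communities.
\end{definition}

If $\Delta=0$, the minimizing $U$ gives an equivalent parameter $(\pi_U,\beta,\gamma)$. Splits and mergers are of the form $\pi_U$, so for $K\ge3$ Theorem \ref{thm:unknown} says that $\vartheta$ is identifiable exactly when $\Delta>0$. If $\eta_i^+-\eta_i^-\ge g>0$ for all $i$, then $\Delta\ge2g^2$.

To compare node parameters under two partitions, call the intersection $P$ of a block $A$ of $\pi$ and a block $X$ of $\pi'$ \emph{dominant} if $|P|>\frac23\max\{|A|,|X|\}$. The \emph{core} $R=R(\pi,\pi')$ is the union of the dominant intersections if this union misses at most $n/(10b)$ nodes, and is empty otherwise. The definition is symmetric. Each block contains at most one dominant intersection, so the two partitions agree on $R$.

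\begin{theorem}[Stability]\label{thm:stable}
If $\pi$ is $b$-regular, then
\begin{equation}\label{eq:stable}
\frac{\Delta}{324\,b^3}\ \le\ \inf_{\vartheta':\,\pi'\ne\pi}\ \frac{\|\Theta-\Theta'\|^2}{m\,h(\pi,\pi')}\ \le\ 2b\,\Delta,
\end{equation}
where $\vartheta'=(\pi',\beta',\gamma')$ has arbitrary node parameters and any number of communities of any sizes. Moreover, for every $\vartheta'$, the core satisfies $|R^c|\le50\,b\,h(\pi,\pi')$ and
\begin{equation}\label{eq:param}
\sum_{i\in R}\big(n|\gamma_i-\gamma_i'|^2+m|\beta_i-\beta_i'|^2\big)\le225\,b^2\,\|\Theta-\Theta'\|^2 .
\end{equation}
\end{theorem}

Both sides of \eqref{eq:stable} hold at each individual parameter, with no bound on the size of $\beta$ or $\gamma$ and no use of self-loops. The constants do not depend on $n$ or $K$. Example 4 below shows that the lower bound must depend on $b$.

\subsection{Identification from a single network}

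Fix $b\ge2$ and $M\ge1$, and let $c,C$ denote positive constants depending only on $b$ and $M$, which may change between occurrences. For a sparsity level $\rho\in(0,1]$, call node parameters \emph{admissible} if all their coordinates are within $M$ of $\frac12\log\rho$. For $\delta>0$, let $\cQ=\cQ(n,K,\rho,\delta)$ consist of the parameters with a $b$-regular partition into $K$ communities, admissible node parameters, and $\Delta\ge\delta$. We observe one loop-free network, and set
\[
I=n\rho\delta/K .
\]

The estimator compares pairs of distinct $b$-regular partitions $\tau,\tau'$, with any numbers of blocks, in two steps. Let $R=R(\tau,\tau')$. First, estimate the parameters of the nodes in $R$ by maximizing, over admissible values, the likelihood of the edges inside $R$, where $\tau$ and $\tau'$ agree. Second, freeze these estimates, and let $L(\tau;\tau')$ be the maximum under $\tau$ of the log-likelihood of all other edges, over admissible parameters of the nodes in $R^c$. We say that $\tau'$ \emph{challenges} $\tau$ if
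\[
L(\tau';\tau)-\lambda n\log|\tau'|\ \ge\ L(\tau;\tau')-\lambda n\log|\tau| .
\]
Let $\rad(\tau)$ be the largest $h(\tau,\tau')$ over the challengers of $\tau$, or zero if there is none. The estimate $\widehat\pi$ minimizes $\rad$, and $(\widehat\beta,\widehat\gamma)$ is the admissible maximum likelihood estimate given $\widehat\pi$. This way of combining pairwise tests is taken from \citet{birge}. Omitting the disputed nodes in the first step is a version of the leave-one-out device of \citet{gao17}.

\begin{theorem}\label{thm:upper}
There are $\lambda,c,C>0$, depending only on $b$ and $M$, such that if $I\ge C\log K$, then
\[
\sup_{\vartheta\in\cQ}\ \bbE\,h(\widehat\pi,\pi)/n\le e^{-cI}.
\]
Moreover, for each $\vartheta\in\cQ$, with probability at least $1-ne^{-cI}-e^{-n}$ we have $\widehat\pi=\pi$ and
\[
\frac1n\sum_{i=1}^n\Big(|\widehat\gamma_i-\gamma_i|^2+\frac1K|\widehat\beta_i-\beta_i|^2\Big)\le\frac{C}{n\rho}.
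\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $K\ge3$, $n\ge4K$ and $\delta\le1$. Every estimator $\widetilde\pi$ satisfies

(i) $\sup_{\cQ}\bbE\,h(\widetilde\pi,\pi)/n\ge ce^{-CI}$;

(ii) $\sup_{\cQ}\bbP(\widetilde\pi\ne\pi)\ge1/4$ if $I\le c\log n$;

(iii) $\sup_{\cQ}\bbE\,h(\widetilde\pi,\pi)/n\ge c$ if $I\le c\log K$.
\end{theorem}

Thus the minimax error stays bounded away from zero until $I$ reaches the order $\log K$, and afterwards has an exponent of order $I$. Exact recovery, including that of $K$, becomes possible at the order $\log n$. Theorem \ref{thm:lower} uses standard reductions, as in \citet{zhangzhou}, within a balanced homogeneous submodel whose node parameters and $K$ are known. The content of Theorem \ref{thm:upper} is that $4n$ unknown node parameters, an unknown $K$ and the absence of balance together cost only constant factors. We do not determine these constants. The estimator uses $b$, $M$ and $\rho$, though neither $K$ nor $\delta$, and it requires an exhaustive search.

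\section{Examples}

In these examples every community has at least three nodes.

\medskip\noindent\textbf{Example 1.} Let $K\ge3$ and $\eta_i=(1,0)$ for all $i$. Since $\eta^-\equiv0$, the conditions of \citet{source} fail. Nevertheless $\vartheta$ is identifiable, with $\Delta=4$.

\medskip\noindent\textbf{Example 2.} Let $K\ge3$, and let $\eta$ take three unit vectors at mutual angles $2\pi/3$ equally often in each community. Then $\eta$ averages to zero in each community, so $\vartheta$ is not balanced. Yet $|\eta_i+\eta_j|\ge1$ for all pairs, and $\Delta\ge1$.

\medskip\noindent\textbf{Example 3.} Let $K=2$ and $\eta\equiv\alpha\ne0$. In the looped model, $\vartheta$ is $K$-identifiable but not identifiable. In the loop-free model it is not even $K$-identifiable, by (vii). Since $|\eta_i+\eta_j|^2=4|\alpha|^2$ for all pairs, \eqref{eq:stable} is false for $K=2$.

\medskip\noindent\textbf{Example 4.} Let $\eta\equiv\alpha\ne0$, and let three communities $A,B,D$ have sizes $bm,m,m$. Let $\pi'$ consist of $B\cup D$ and the singletons of $A$. Take $\beta'=\gamma$, with $\gamma'=\gamma+\alpha$ on $A$ and $\gamma'=\gamma-\alpha$ elsewhere. Only the pairs inside $B$ or inside $D$ change, so $\|\Theta-\Theta'\|^2=m(m-1)\Delta$, whereas $h(\pi,\pi')\ge bm$. The infimum in \eqref{eq:stable} is at most $\Delta/b$.

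\appendix
\section{Proofs of the characterizations}

Consider two parameters $\vartheta$ and $\vartheta'$. We reserve \emph{community} for blocks of $\pi$, and call the blocks of $\pi'$ \emph{groups}. A \emph{cell} is a nonempty intersection of a community and a group. A community with at least two cells is \emph{cut}. A pair of nodes in different groups is a \emph{cut pair} if it lies in one community, and a \emph{separated pair} otherwise. Put
\[
u=\gamma-\gamma',\quad v=\gamma-\beta',\quad w=\beta-\gamma',\quad x=\beta-\beta',\qquad\text{so that}\quad \eta=w-u=x-v .
\]
The difference $e_{ij}=\theta_{ij}-\theta'_{ij}$ is then
\begin{equation}\label{eq:e}
e_{ij}=\begin{cases}
u_i+u_j&\text{for a separated pair},\\
v_i+v_j&\text{for nodes in different cells of one group},\\
w_i+w_j&\text{for a cut pair},\\
x_i+x_j&\text{for nodes in one cell, including } i=j.
\end{cases}
\end{equation}
We repeatedly use the following fact.
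\begin{quote}
(F) Suppose a set is partitioned into at least two parts, and $z_i+z_j=0$ whenever $i,j$ lie in different parts. With two parts, $z$ takes opposite constant values on them. With three or more parts, $z=0$.
\end{quote}
The last assertion follows from $2z_i=(z_i+z_j)+(z_i+z_k)-(z_j+z_k)$.

\begin{proof}[Proof of Proposition \ref{prop:basic}]
Without loops, $\beta_i$ does not enter the distribution if $\{i\}$ is a community, and only $\beta_i+\beta_j$ enters if $\{i,j\}$ is a community. In the other cases, let $\pi'=\pi$ and $e=0$. By \eqref{eq:e} and (F), $u=0$ if $K\ge3$, and $u$ is a shift if $K=2$. Also $x=0$, either from $e_{ii}=2x_i$ or from (F) applied to the singletons of each community. For (ii), a balanced parameter has $\theta_{ij}^+>\theta_{ij}^-$ exactly when $i\sim j$.
\end{proof}

The main tool is the familiar fact that the log-odds of a $\beta$-model have zero alternating sum around a four-cycle. It eliminates the competitor's parameters.

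\begin{lemma}\label{lem:cycle}
Let $\{i,j\}$ be a cut pair in a community $A$, and let $k,l\notin A$ lie in different groups. After interchanging $k$ and $l$ if necessary, $\{i,k\}$ and $\{j,l\}$ are separated. Whenever they are,
\begin{equation}\label{eq:cycle}
e_{ij}+e_{kl}-e_{ik}-e_{jl}=\eta_i+\eta_j+(\eta_k+\eta_l)\one(k\sim l).
\end{equation}
\end{lemma}

\begin{proof}
If $k$ is in the group of $i$, or $l$ is in the group of $j$, then $\{i,l\}$ and $\{j,k\}$ are separated, and we interchange $k$ and $l$. All four pairs in \eqref{eq:cycle} now join different groups, so the terms from $\Theta'$ cancel. The rest follows from \eqref{eq:model}.
\end{proof}

Call a cell \emph{tight} if $x$ vanishes on it.

\begin{lemma}\label{lem:cells}
Suppose that $\vartheta$ and $\vartheta'$ are equivalent.

(a) Every uncut community is tight. In the looped model every cell is tight.

(b) Let a cell $P$ share its group with another cell. If $P$ is tight, it is flat. If $P$ is flat and $|P|\ge2$, it is tight. Two tight cells in one group are opposite.

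(c) If $K\ge3$, then either (I) $\eta_i+\eta_j=0$ for every cut pair, or (II) $A^c\subseteq X$ for some community $A$ and group $X$.
\end{lemma}

\begin{proof}
With loops, $e_{ii}=2x_i$. Without loops, (F) shows that cells with at least three nodes are tight. This gives (a). In (b), (F) shows that $v$ is constant on $P$, with the opposite value on the other cells of the group. The claims follow from $\eta=x-v$, since a constant $x$ with $x_i+x_j=0$ is zero.

For (c), suppose (II) fails, and let $A$ be any community. Then $A^c$ contains nodes $k,l$ in different groups. If $k\sim l$, any node of a third community is separated from one of them. Thus $A^c$ contains a separated pair, and Lemma \ref{lem:cycle} gives $\eta_i+\eta_j=0$ for all cut pairs in $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
We begin with two constructions.
\begin{quote}
(M1) If $\pi'$ differs from $\pi$ only on pairs with $\eta_i+\eta_j=0$, then $(\pi',\beta,\gamma)$ is equivalent to $\vartheta$. In particular, we may split a splittable community or merge two opposite ones.

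(M2) If $K=2$ and $|\eta(A)|\le2\le|A|$, then $A$ is a disjoint union of two flat sets. A shift makes their values opposite, after which $A$ can be split.
\end{quote}
These prove that both conditions are necessary. Conversely, suppose $\vartheta$ is not identifiable. By Proposition \ref{prop:basic}, there is an equivalent parameter with $\pi'\ne\pi$.

(a) In case (II) of Lemma \ref{lem:cells}, and also when no community is cut, some group contains two whole communities. They are tight and hence opposite. Otherwise (I) holds and some community is cut, and this community is splittable.

(b) Let the communities be $A$ and $B$. If neither is cut, there is one group, so both are flat, and one of them has at least two nodes. If both are cut, Lemma \ref{lem:cycle} gives
\begin{equation}\label{eq:four}
\eta_i+\eta_j+\eta_k+\eta_l=0\quad\text{for all cut pairs }\{i,j\}\subseteq A,\ \{k,l\}\subseteq B.
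\end{equation}
Hence any cell of $A$ and its complement in $A$ are flat, and $|\eta(A)|\le2$.

Finally, let $A$ be cut and let $B$ lie in a group $X$. Put $A_0=A\cap X$ and $Q=A\setminus X$. All pairs in $Q\times B$ are separated, so $u$ is constant on $Q$. If $A_0=\emptyset$, then $w$ takes at most two values on $A=Q$ by (F), and so does $\eta=w-u$. If $A_0\ne\emptyset$, then $w$ is constant on $Q$, so $Q$ is flat, and $B$ is flat by Lemma \ref{lem:cells}. This suffices if $|B|\ge2$. If $|B|=1$, the model is looped, so $A_0$ is tight and hence flat, and $|\eta(A)|\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:known}]
\emph{Step 1: each condition gives an equivalent parameter with $\pi'\ne\pi$ and $|\pi'|=K$.}

Under (i), split and merge by (M1). Under (ii), write $A=S\cup T$ with $S,T$ opposite. If $B$ is flat, it is opposite to $S$ or $T$, and we move that set into $B$. Otherwise $B=S'\cup T'$, with $S'$ opposite to $S$ and $T'$ opposite to $T$, and we replace $A,B$ by $S\cup S'$ and $T\cup T'$. Both changes are covered by (M1). Under (iii), merge the opposite communities and then apply (M2) to $A$.

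Under (iv), let the flat set be $Q\subseteq A$, with value $\alpha$. Let $\pi'$ consist of $Q^c$ and any $K-1$ sets partitioning $Q$. Take $\beta'=\beta$, with $\eta'=0$ on $A$ and $\eta'=\alpha$ on $A^c$. For both parameters, the log-odds equal $\beta_i+\beta_j-\alpha$ between $Q$ and $A^c$, and $\beta_i+\beta_j$ elsewhere.

Under (v), note that a loose node $i$ has $\theta_{ik}=\gamma_i+\gamma_k$ for all $k\ne i$, and that the rest of its community is flat. These log-odds are preserved if $i$ is attached to any flat block, of value $\alpha$ say, with $\gamma_i'=\gamma_i$ and $\eta_i'=-\alpha$. So we may move the loose node to the flat community, or exchange the two loose nodes.

Under (vi), encode $\pi$ and the other partition $\pi'$ by signs $s_i,s_i'\in\{1,-1\}$, with $s_i=1$ on $V_1$. A shift translates $\xi$, so we may assume $\xi_i=s_i'\alpha$, that is, $\eta_i=s_is_i'\alpha$. The partitions differ on $\{i,j\}$ only if $s_is_i'=-s_js_j'$, and (M1) applies.

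Under (vii), move each $i\in F$ to the other community, and set $\gamma_i'=\beta_i+\alpha_{\sigma(i)}$ and $\beta_i'=\gamma_i-\alpha_{3-\sigma(i)}$. This preserves all log-odds between $F$ and $F^c$. If $F=\{i,j\}$, the stated equation says exactly that $\theta_{ij}'=\theta_{ij}$.

For the converse, Proposition \ref{prop:basic} lets us take an equivalent parameter with $\pi'\ne\pi$ and $|\pi'|=K$. Then some community is cut, and there are more than $K$ cells.

\emph{Step 2: $K\ge3$, case (II).} The $K-1$ groups other than $X$ partition $Q=A\setminus X$, and $u$ is constant on $Q$. Each of $A$ and $X$ has $K-1+\one(A\cap X\ne\emptyset)$ cells. If this number is two, then $K=3$, the two communities in $X$ are opposite, and $\eta=w-u$ takes at most two values on $A=Q$. This is (iii). Otherwise (F) gives $w=0$ on $A$ and $v=0$ on $X$. Thus $Q$ is flat and $\eta=x$ on $X$. In the looped model $x=0$, and (iv) holds. In the loop-free model $\eta$ vanishes on two uncut communities, each with at least three nodes, and (ii) holds.

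\emph{Step 3: $K\ge3$, case (I).} Every cut community is splittable, and each of its cells is opposite to the rest of it. Suppose that some group contains two tight cells, which are then opposite. If both are whole communities, (i) holds. Otherwise one lies in a cut community $A$, with $\eta(A)=\{\alpha,-\alpha\}$. The other has its value in this set, and therefore so does its entire community. This is (ii).

Now suppose that no group contains two tight cells. Some group contains two cells, and one of them is not tight. The model is therefore loop-free, and this cell lies in a cut community $A$. It is flat, so by Lemma \ref{lem:cells}(b) it is a single node, which is loose. Assume that (v) fails. Then no uncut community is flat, so each of them is an entire group. Removing them leaves $s$ cut communities and $s$ groups, with $s\ge2$. All remaining cells are flat. By Lemma \ref{lem:cells}(b), each remaining group thus contains at most one cell with two or more nodes. Each cut community other than $A$ has no loose node, and so has at least two such cells. Hence $2(s-1)\le s$, and $s=2$. But then $A$ has exactly two cells, one of which has at least two nodes. This gives three such cells in two groups, a contradiction.

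\emph{Step 4: $K=2$.} If both communities are cut, then by \eqref{eq:four} the four cells are flat and their values sum to zero. If one group consists of two tight cells, these are opposite, hence so are the other two, and (vi) holds. Otherwise the model is loop-free, and each group contains a cell that is not tight, which must be a single node. These two nodes lie in different communities, since communities have at least three nodes. They form a set $F$ as in (vii).

If only $A$ is cut, use $A_0$, $Q$ and $B$ from the proof of Theorem \ref{thm:unknown}(b). Here $A_0\neq\emptyset$, so $Q$ and $B$ are flat. Let $B$ have value $\alpha$. Then $v=-\alpha$ on $B$ and $v=\alpha$ on $A_0$, so $x_i=\eta_i+\alpha$ on $A_0$. If $A_0$ is tight, (vi) holds. Otherwise the model is loop-free and $|A_0|\le2$, and \eqref{eq:e} gives (vii) with $F=A_0$.
\end{proof}

\section{Proof of stability}

We keep the preceding notation, without assuming $e=0$, and let $\pi$ be $b$-regular. The identity $\sum_{\{i,j\}\subseteq P}|z_i+z_j|^2=(|P|-2)\sum_{i\in P}|z_i|^2+|\sum_{i\in P}z_i|^2$, where pairs consist of distinct nodes, gives
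\begin{equation}\label{eq:clique}
|P|\sum_{i\in P}|z_i|^2\le3\sum_{\{i,j\}\subseteq P}|z_i+z_j|^2\qquad\text{if }|P|\ge3.
\end{equation}
For each community $A$, choose a group $X_A$ containing a largest cell of $A$, and put $r_A=|A\setminus X_A|$.

\begin{lemma}\label{lem:three}
Let $A,B,D$ be distinct communities, and let $\cE$ be the sum of $|e_{ij}|^2$ over the pairs in their union. Then $108b^3\cE\ge\Delta m\,r_A$. If $X_A=X_B$, then $108b^3\cE\ge\Delta m|A|$.
\end{lemma}

\begin{proof}
\emph{Case 1: some group $X$ misses fewer than $m/3$ nodes of each of two of the three communities.} We show that $58b\,\cE\ge\Delta m^2$, which implies both claims because $|A|\le bm$. This inequality is symmetric, so we relabel the communities to give $A$ the most nodes outside $X$. Write $B_0=B\cap X$ and $B_1=B\setminus X$, and similarly for $A$ and $D$. Then $|B_1|,|D_1|\le|A_1|$, and $|B_0|,|D_0|>2m/3$. In particular $|B_0|,|D_0|\ge3$, and the ratio of these two sizes is at most $3b/2$. For $U=B_0\cup D_0$, the set $\cF(U)$ consists of $B_0\times D_0$, $B_1\times B_0$ and $D_1\times D_0$.

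For $j\in B_0$ and $k\in D_0$, we have $\eta_j+\eta_k=x_j+x_k-e_{jk}$. Applying \eqref{eq:clique} to $x$ on the cells $B_0$ and $D_0$ yields
\[
\sum_{B_0\times D_0}|\eta_j+\eta_k|^2\le3\Big(|D_0|\sum_{B_0}|x_j|^2+|B_0|\sum_{D_0}|x_k|^2+\sum_{B_0\times D_0}|e_{jk}|^2\Big)\le\frac{27b}{2}\,\cE .
\]
Suppose $B_1\ne\emptyset$. For $i\in B_1$, $j\in B_0$, $k\in D_0$ and $l\in A_1$, Lemma \ref{lem:cycle} gives $\eta_i+\eta_j=e_{ij}+e_{kl}-e_{ik}-e_{jl}$. Square, average over $k,l$, and sum over $i,j$. With $\cE(S,T)=\sum_{S\times T}|e_{ij}|^2$, we get
\begin{align*}
\sum_{B_1\times B_0}|\eta_i+\eta_j|^2\le4\Big(&\cE(B_1,B_0)+\frac{|B_1||B_0|}{|A_1||D_0|}\cE(D_0,A_1)\\
&+\frac{|B_0|}{|D_0|}\cE(B_1,D_0)+\frac{|B_1|}{|A_1|}\cE(B_0,A_1)\Big)\le6b\,\cE,
\end{align*}
because the four sets of pairs are disjoint. The same bound holds for $D_1\times D_0$. Since $|\cF(U)|\ge4m^2/9$, we conclude that $\frac49\Delta m^2\le\frac{51}2b\,\cE$, as required.

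\emph{Case 2: there is no such group.} The number $N$ of separated pairs in $B\times D$ is at least $2m^2/9$. Indeed, if every group misses at least $m/3$ nodes of $D$, then $N\ge m^2/3$. Otherwise some group contains more than $2m/3$ nodes of $D$ and misses at least $m/3$ nodes of $B$.

Let $\Sigma$ be the sum of $|\eta_i+\eta_j|^2$ over the cut pairs in $A$. Apply Lemma \ref{lem:cycle} to every combination of a cut pair in $A$ and a separated pair in $B\times D$. Each pair of nodes occurs in at most $(bm)^2$ of the resulting four-cycles. Hence $N\Sigma\le4(bm)^2\cE$, and $\Sigma\le18b^2\cE$. On the other hand, taking each cell $P$ of $A$ as $U$ in the definition of $\Delta$ gives
\[
2\Sigma\ge\Delta\sum_P|P|\,|A\setminus P|\ge\Delta m\,r_A .
\]
So $36b^2\cE\ge\Delta m\,r_A$, and by symmetry the same holds with $r_B$. If $X_A=X_B$, the assumption of this case gives $\max\{r_A,r_B\}\ge m/3\ge|A|/(3b)$, and the second claim follows.
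\end{proof}

\begin{lemma}\label{lem:core}
For any $\pi'$, the core satisfies $|R^c|\le50\,b\,h(\pi,\pi')$. For all vectors $z_i$,
\begin{equation}\label{eq:across}
n\sum_{i\in R}|z_i|^2\le225\,b^2\sum_{\{i,j\}\subseteq R,\ i\not\sim j}|z_i+z_j|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ be a set of $h=h(\pi,\pi')$ nodes outside which the partitions agree. Their common blocks are of the form $P^\circ=A\setminus H=X\setminus H$, with each community $A$ and group $X$ used at most once. If $A\cap X$ is not dominant, then $|P^\circ|\le\frac23(|P^\circ|+|H\cap A|+|H\cap X|)$, so $|P^\circ|\le2(|H\cap A|+|H\cap X|)$. The dominant cells therefore miss at most $h+4h$ nodes. If they miss more than $n/(10b)$ nodes, then $|R^c|=n\le50bh$. This proves the first claim.

For \eqref{eq:across}, assume $R\ne\emptyset$. Divide the communities into three classes, each with at least $\lfloor K/3\rfloor\ge K/5$ communities. Since $n\le bKm$, each class has at least $n/(5b)$ nodes. Their intersections $R_1,R_2,R_3$ with $R$ thus have at least $n/(10b)$ nodes each. Sum the inequality
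\[
|z_i|^2\le\tfrac34\big(|z_i+z_j|^2+|z_i+z_k|^2+|z_j+z_k|^2\big)
\]
over $R_1\times R_2\times R_3$. Each pair occurs at most $n$ times, so $n\sum_{R_1}|z_i|^2$ is at most $75b^2$ times the sum on the right of \eqref{eq:across}. Add the same bounds for $R_2$ and $R_3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Order the communities so that those with the same $X_{V_k}$ are consecutive. Put $h_k=|V_k|$ if $k\ge2$ and $X_{V_k}=X_{V_{k-1}}$, and $h_k=r_{V_k}$ otherwise. Keep only the chosen largest cell of the first community in each run. The two partitions agree on the kept nodes, so $h(\pi,\pi')\le\sum_kh_k$. Apply Lemma \ref{lem:three} to $(V_k,V_{k-1},V_{k-2})$ for each $k$, with indices modulo $K$. Each pair of nodes lies in at most three of these triples, and hence
\[
\Delta m\,h(\pi,\pi')\le\Delta m\sum_kh_k\le324\,b^3\|\Theta-\Theta'\|^2 .
\]

For the upper bound, let $U$ attain $\Delta$ and take $\vartheta'=(\pi_U,\beta,\gamma)$, so that $\|\Theta-\Theta'\|^2=\Delta|\cF(U)|$. All pairs in $\cF(U)$ lie in the union of two fixed communities, and each meets any set whose deletion makes $\pi$ and $\pi_U$ coincide. Thus $|\cF(U)|\le2bm\,h(\pi,\pi_U)$.

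Finally, a dominant cell has more than $2m/3\ge2$ nodes. Apply \eqref{eq:clique} to $x$ on each dominant cell in $R$, and \eqref{eq:across} to $u$. The pairs involved are disjoint, and \eqref{eq:param} follows from \eqref{eq:e}.
\end{proof}

\section{Proofs for a single network}

Let $y_{ij}=(\one(a_{ij}=1),\one(a_{ij}=-1))$ and $\psi(\theta)=\log(1+e^{\theta^+}+e^{\theta^-})$. On a given set of pairs, the log-likelihood is $\ell(\Theta')=\sum\{\langle y_{ij},\theta'_{ij}\rangle-\psi(\theta'_{ij})\}$, and norms are restricted to the same set. The Hessian of $\psi$ is $\mathrm{diag}(p)-pp^\top$, where $p=(p^+,p^-)$ holds the edge probabilities. It lies between $(1-p^+-p^-)\mathrm{diag}(p)$ and $\mathrm{diag}(p)$. Its eigenvalues therefore lie in $[c\rho,C\rho]$ on the square $\mathcal B=[\log\rho-2M,\log\rho+2M]^2$. For arrays with entries in $\mathcal B$, it follows that the Kullback--Leibler divergence satisfies
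\begin{equation}\label{eq:kl}
c\rho\|\Theta'-\Theta\|^2\le\mathrm{KL}(\Theta,\Theta')\le C\rho\|\Theta'-\Theta\|^2 .
\end{equation}

\begin{lemma}\label{lem:lik}
Let $\Theta$ be the true array and $\mathcal T$ a fixed subset of an affine space of dimension at most $d\ge1$, all with entries in $\mathcal B$. For $t\ge0$, with probability at least $1-e^{-t}$, all $\Theta'\in\mathcal T$ satisfy
\[
c\rho\|\Theta'-\Theta\|^2-C(d+t)\le\ell(\Theta)-\ell(\Theta')\le C\rho\|\Theta'-\Theta\|^2+C(d+t).
\]
\end{lemma}

\begin{proof}
With $f=\Theta'-\Theta$ and $G(f)=\sum\langle y_{ij}-\bbE y_{ij},f_{ij}\rangle$, we have $\ell(\Theta)-\ell(\Theta')=\mathrm{KL}(\Theta,\Theta')-G(f)$. The differences $f$ span a space of dimension at most $d+1$. Equip it with the norm
\[
\nu(f)=\max\big\{\sqrt{\rho/(d+t)}\,\|f\|,\ \|f\|_\infty\big\}.
\]
If $\nu(f)\le1$, then $G(f)$ is a sum of independent centered variables bounded by $2$, with total variance at most $C(d+t)$. By Bernstein's inequality, $|G(f)|\le C(d+t)$ outside an event of probability $2e^{-5(d+t)}$. The unit ball has a $\frac12$-net of size at most $5^{d+1}$, and the supremum of $|G|$ on the ball is at most twice its maximum on the net. So, with probability at least $1-e^{-t}$, $|G(f)|\le C(d+t)\nu(f)$ on the whole space. For $\|f\|_\infty\le4M$, this is at most $C(d+t)+C\sqrt{\rho(d+t)}\,\|f\|$. Conclude by \eqref{eq:kl} and the arithmetic--geometric mean inequality.
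\end{proof}

The next lemma shows that the unknown node parameters cost only a multiple of $h(\pi,\pi')$ in a comparison, although there are $4n$ of them.

\begin{lemma}\label{lem:test}
There are $c_1,C_1>0$, depending only on $b$ and $M$, with the following property. Let $\vartheta\in\cQ$, let $\pi'\ne\pi$ be $b$-regular, and put $h=h(\pi,\pi')$. For $t\ge0$, with probability at least $1-3e^{-t}$,
\[
L(\pi;\pi')-L(\pi';\pi)\ge c_1Ih-C_1(h+t).
\]
\end{lemma}

\begin{proof}
Let $S=R^c$, so that $1\le|S|\le50bh$. If $R=\emptyset$, put $W=0$ and go to the last paragraph. Otherwise, the first step separates into one problem for $\beta$ on each dominant cell $P$ and one problem for $\gamma$ on $R$. They are strictly concave by \eqref{eq:clique} and \eqref{eq:across}, and they use disjoint sets of edges. Denote the solutions by $\bar\beta,\bar\gamma$. The variables
\[
Z_P=\rho|P|\sum_{i\in P}|\bar\beta_i-\beta_i|^2,\qquad Z_0=\rho n\sum_{i\in R}|\bar\gamma_i-\gamma_i|^2
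\]
are thus independent. Each maximizer has at least the likelihood of the truth. By Lemma \ref{lem:lik}, \eqref{eq:clique} and \eqref{eq:across}, these variables are stochastically dominated by $C(|P|+\zeta_P)$ and $C(n+\zeta_0)$, where the $\zeta$'s are independent standard exponential variables.

For $P=A\cap X$, put $s_P=\max\{|A|,|X|\}-|P|$. Then $s_P\le|P|/2$. Since $A\setminus P$ and $X\setminus P$ lie in $S$, also $\sum_Ps_P\le2|S|$. Consider the array on the pairs meeting $S$, under either partition and with any parameters on $S$. Replacing $(\bar\beta,\bar\gamma)$ by the true values on $R$ changes this array, in squared norm, by at most
\[
W=|S|\sum_{i\in R}|\bar\gamma_i-\gamma_i|^2+\sum_Ps_P\sum_{i\in P}|\bar\beta_i-\beta_i|^2
=\frac1\rho\Big(\frac{|S|}{n}Z_0+\sum_P\frac{s_P}{|P|}Z_P\Big).
\]
Thus $\rho W$ is dominated by $C(3|S|+\sum\omega\zeta)$, with weights $\omega\in[0,1]$ of total at most $3|S|$. We have $\bbE\exp(\frac12\sum\omega\zeta)=\prod(1-\omega/2)^{-1}\le e^{3|S|}$. Markov's inequality gives $\rho W\le C(h+t)$ with probability at least $1-e^{-t}$.

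Condition on the edges inside $R$. The second step maximizes over two families of affine dimension at most $4|S|$, and we apply Lemma \ref{lem:lik} to each, on the pairs meeting $S$. Under $\pi$, choosing the true parameters on $S$ gives
\[
\ell(\Theta)-L(\pi;\pi')\le C\rho W+C(h+t).
\]
Under $\pi'$, take any parameters on $S$ and the true parameters on $R$. The resulting array agrees with $\Theta$ inside $R$. By Theorem \ref{thm:stable}, its squared distance from $\Theta$ on the pairs meeting $S$ is at least $c\delta mh$. With $(\bar\beta,\bar\gamma)$ on $R$, the squared distance is at least $c\delta mh/2-W$. Since $m\ge n/(bK)$,
\[
\ell(\Theta)-L(\pi';\pi)\ge cIh-C\rho W-C(h+t).
\]
Subtracting the two displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $\lambda=C_1$ and $c_2=c_1/(2C_1)$. Let $\pi'$ have $K'$ blocks and distance $h\ge1$ from $\pi$. Apply Lemma \ref{lem:test} with $t=c_2Ih+n\log_+(K'/K)$. On the event of the lemma, the penalized criterion of $\pi$ exceeds that of $\pi'$ by at least
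\begin{equation}\label{eq:gap}
c_1Ih/2-C_1h-C_1n\log_+(K/K').
\end{equation}
If $K'<K$, at least $K-K'$ communities must be deleted entirely, so $h\ge(K-K')m$. By convexity of $z\mapsto\log(K/z)$ on $[1,K]$,
\[
n\log(K/K')\le bKm\,\frac{K-K'}{K-1}\log K\le2bh\log K .
\]
Hence \eqref{eq:gap} is positive when $I\ge C\log K$, and $\pi'$ challenges $\pi$ with probability at most $3e^{-c_2Ih}\min\{1,(K/K')^n\}$.

At most $\binom nh(K')^h$ partitions with $K'$ blocks are at distance $h$ from $\pi$, as one sees by choosing the deleted nodes and then their blocks. Only values with $|K'-K|\le h$ occur, and there are at most $3^h$ of them. Also $(K')^h\min\{1,(K/K')^n\}\le K^h$. With $\mu=9eKne^{-c_2I}$, a union bound gives
\[
\bbP\{\rad(\pi)=h\}\le\binom nh\big(9Ke^{-c_2I}\big)^h\le(\mu/h)^h,
\]
and therefore
\[
\bbE\rad(\pi)\le2\mu+\sum_{h>2\mu}\mu(\mu/h)^{h-1}\le4\mu .
\]
Of two distinct candidates, one challenges the other. Thus $h(\widehat\pi,\pi)\le\max\{\rad(\widehat\pi),\rad(\pi)\}=\rad(\pi)$. The risk bound follows, since $4\mu\le ne^{-c_2I/2}$ for $I\ge C\log K$.

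By Markov's inequality, $\bbP(\widehat\pi\ne\pi)\le ne^{-cI}$. Lemma \ref{lem:lik} with $d=4n$ and $t=n$ shows that the maximum likelihood array given the true partition has squared error at most $Cn/\rho$, with probability at least $1-e^{-n}$. Now use \eqref{eq:param}, with $R=[n]$ and $m\ge n/(bK)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use two standard bounds \citep[Chapter 2]{tsybakov}. Assouad's lemma states that, for distributions indexed by $\{0,1\}^N$ with divergence at most $\kappa$ between neighbors, the minimax Hamming risk is at least $Ne^{-\kappa}/4$. Fano's inequality states that any test among $N\geq2$ distributions with pairwise divergences at most $\kappa$ has maximal error probability at least $1-(\kappa+\log2)/\log N$.

Let $g=\sqrt{\delta/8}$, and give all nodes the parameters
\[
\beta_i=(\tfrac12\log\rho+g,\ \tfrac12\log\rho),\qquad\gamma_i=(\tfrac12\log\rho,\ \tfrac12\log\rho+g).
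\]
These are admissible and balanced, and $|\eta_i+\eta_j|^2=\delta$ for all pairs. Thus every $2$-regular partition with $K$ blocks gives a member of $\cQ$. Its blocks have at most $2n/K$ nodes. Two such partitions at distance $h$ therefore differ on at most $4nh/K$ pairs, and their divergence is at most $CIh$ by \eqref{eq:kl}.

Put $q=\lfloor n/K\rfloor\ge4$ and $r=\lfloor q/4\rfloor$. Start with communities of sizes $q$ or $q+1$, and mark $r$ nodes in each. Let each marked node either stay or move to the next community, cyclically. All sizes lie between $q-r\ge3$ and $q+r+1\le2(q-r)$, so these partitions are $2$-regular. They are indexed by $\{0,1\}^N$, with $N=rK\ge\max\{3,n/8\}$. For any two of them, equally labeled blocks share at least $q-r$ nodes and differently labeled blocks share at most $r$. Hence $h$ equals the Hamming distance on this family. Replacing an estimator by a nearest member of the family at most doubles its loss, and Assouad's lemma gives (i). For (ii), apply Fano's inequality to the $N$ partitions in which exactly one node moves, and note that $\log N\ge\max\{\log3,\frac13\log n\}$.

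For (iii), arrange $qK$ nodes in $q$ layers of size $K$, with one node of each layer in each community. Fix the labels of the first layer, give the leftover nodes fixed distinct labels, and permute the labels in the other layers. This produces $(K!)^{q-1}\ge K^{n/4}$ distinct $2$-regular partitions. A ball of radius $\epsilon n$ around one of them contains at most $(eK/\epsilon)^{\epsilon n}\le K^{n/8}$ of them, for a small absolute constant $\epsilon$. We can therefore select at least $K^{n/8}>5$ partitions at mutual distances exceeding $\epsilon n$. Their divergences are at most $CIn$. If $I\le c\log K$, Fano's inequality shows that $h(\widetilde\pi,\pi)\ge\epsilon n/2$ with probability at least $1/2$ under one of them.
\end{proof}

\end{document}
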